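\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}

\title[The valley effect without path counting]{The valley effect for the Metropolis algorithm without path counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the Metropolis chain on a square grid of mesh $1/N$ whose target grows like the power $\alpha$ of the distance to a line through the center. Saloff-Coste and Uluatam showed that its spectral gap is of order $N^{-2}$, $(N^2\log N)^{-1}$ or $N^{-1-\alpha}$ according to whether $\alpha<1$, $\alpha=1$ or $\alpha>1$. We give a short self-contained proof that treats all lines and all exponents at once. The lower-bound comes from an elementary Sobolev inequality on the grid and one use of the Cauchy--Schwarz inequality.
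\end{abstract}

\maketitle

\section{Introduction}

In \cite{SU}, L.~Saloff-Coste and S.~Uluatam extended the quantitative study of the Metropolis algorithm in \cite{What} to several multidimensional targets. Their main result, \cite[Proposition 4.1]{SU}, gives the order of the spectral gap $\lambda$ when the target has a polynomial valley along a line through the center of a square. A one-dimensional version had been treated in \cite{Simple}. Their lower-bound on $\lambda$ uses a weighted form of the path technique of \cite{DS}. The paths are chosen according to four configurations relative to the line. Diagonal and vertical lines are considered first. For a general line, the pairs of endpoints are split into three classes, and the load on an edge is estimated by class and by range of the exponent. We know of no other proof.

The purpose of this note is to show that this case analysis can be avoided. For \emph{every} positive function $F$ on a square grid, the Metropolis chain with target proportional to $F$ satisfies
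$$\frac1\lambda\le 16\,\max F\,\sum_x\frac1{F(x)}.$$
The proof takes a few lines, and the inequality turns out to have the right order for all the valleys of \cite{SU}. The direction of the line then matters only in evaluating one sum, which is done row by row.

The ingredients have a long history. The Sobolev inequality we use is proved by the device of Gagliardo \cite{Gag} and Nirenberg \cite{Nir}, which multiplies a horizontal and a vertical estimate. Combining a Sobolev inequality with H\"older's inequality is a standard way to handle degenerate weights. The closest statement we know is due to Andres, Deuschel and Slowik \cite[Proposition 2.1]{ADS}. Its two-dimensional case gives the inequality above for graph balls, with an unspecified constant, as a consequence of isoperimetry and volume regularity. Our contribution is to observe that an inequality of this type settles the valley problem, and to prove it directly on the square. For the upper-bound we use a version of the test function of \cite{SU} that works for every line.

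Sections \ref{sec-sob} and \ref{sec-valley} contain the whole proof and use no result from these references. The last section adds two complements, on the mixing time and on higher dimensions.

\subsection{Set-up}
Fix an integer $N\ge2$ and set
$$m=2N,\qquad I=\{-N+\tfrac12,-N+\tfrac32,\dots,N-\tfrac12\},\qquad B=I\times I.$$
This is the box $\{-N+1,\dots,N\}^2$ of \cite[Section 4]{SU}, translated so that its center is the origin. A positive function $f$ on $[-1,1]^2$ is discretized as $F(x)=f(x/N)$, $x\in B$. The \emph{rows} of $B$ are the sets $I\times\{j\}$ and its \emph{columns} are the sets $\{i\}\times I$. Let $E$ be the set of unordered pairs $e=\{x,y\}$ of nearest neighbors in $B$.

The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. These constants depend only on the parameters $\alpha$ and $\epsilon$ of Theorem \ref{thm-valley}.

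\subsection{The Metropolis chain}
Given $F>0$ on $B$, the target is $\pi=ZF$, where $Z^{-1}=\sum_BF$. The Metropolis kernel based on simple random walk is
$$M(x,y)=\tfrac14\min\{1,F(y)/F(x)\}\quad\text{for }\{x,y\}\in E,$$
with the remaining mass placed at $y=x$. For $e=\{x,y\}\in E$, put
$$F(e)=\min\{F(x),F(y)\}.$$
Then $\pi(x)M(x,y)=\frac14ZF(e)$, so $M$ is reversible with respect to $\pi$. The spectral gap $\lambda$ is the second smallest eigenvalue of $\mathrm{Id}-M$.

\section{A Sobolev technique for spectral gap lower-bounds}\label{sec-sob}

\subsection{Dirichlet form notation}
For $u:B\to\mathbb R$ and $e=\{x,y\}$, write $|du(e)|=|u(x)-u(y)|$. The Dirichlet form and the variance are
$$\mathcal E(u,u)=\frac Z4\sum_{e\in E}|du(e)|^2F(e),\qquad
\Var_\pi(u)=\min_{\xi\in\mathbb R}\;Z\sum_{x\in B}|u(x)-\xi|^2F(x),$$
and $\lambda$ is the minimum of $\mathcal E(u,u)/\Var_\pi(u)$ over non-constant functions $u$. Since $1/F(e)$ is the value of $1/F$ at an endpoint of $e$, and each point lies on at most four edges,
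\begin{equation}\label{edges}
\sum_{e\in E}\frac1{F(e)}\le4\sum_{x\in B}\frac1{F(x)}.
\end{equation}

\subsection{Rows and columns}
The first step does not involve $F$.

\begin{lem}\label{lem-sob}
Let $u:B\to\mathbb R$ and $V=\sum_{e\in E}|du(e)|$. There is a real number $\xi$ such that
$$\sum_{x\in B}|u(x)-\xi|^2\le V^2.$$
\end{lem}

\begin{proof}
Let $c_i$ and $r_j$ be the sums of $|du(e)|$ along the column $\{i\}\times I$ and the row $I\times\{j\}$, so that $V=\sum_ic_i+\sum_jr_j$. Choose $p,q$ with $c_p=\min_ic_i$ and $r_q=\min_jr_j$, and set $\xi=u(p,q)$. Going from $(i,j)$ to $(p,q)$ through $(i,q)$, or through $(p,j)$, gives
\begin{equation}\label{two}
|u(i,j)-\xi|\le c_i+r_q\qquad\text{and}\qquad|u(i,j)-\xi|\le r_j+c_p.
\end{equation}
Multiply these two inequalities and sum over $(i,j)$:
$$\sum_{x\in B}|u(x)-\xi|^2\le\Big(\sum_ic_i+mr_q\Big)\Big(\sum_jr_j+mc_p\Big).$$
By the choice of $p$ and $q$, each factor is at most $V$.
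\end{proof}

\begin{prop}\label{prop-gap}
For any positive function $F$ on $B$,
$$\frac1\lambda\le16\,\max_BF\,\sum_{x\in B}\frac1{F(x)}.$$
\end{prop}

\begin{proof}
Lemma \ref{lem-sob} and the Cauchy--Schwarz inequality give
$$\Var_\pi(u)\le Z\,(\max_BF)\,V^2\le Z\,(\max_BF)\Big(\sum_{e\in E}\frac1{F(e)}\Big)\Big(\sum_{e\in E}|du(e)|^2F(e)\Big).$$
The last sum equals $4\mathcal E(u,u)/Z$, and \eqref{edges} bounds the one before it.
\end{proof}

\section{The valley effect in dimension 2}\label{sec-valley}

Let $L$ be any line through the origin, let $d_2$ denote Euclidean distance, and let $A>0$. The function $f(x)=(1+A\,d_2(x,L))^\alpha$ on $[-1,1]^2$ has discretization
\begin{equation}\label{valley}
F(x)=\Big(1+\frac AN\,d_2(x,L)\Big)^\alpha,\qquad x\in B.
\end{equation}
The following is \cite[Proposition 4.1]{SU}.

\begin{thm}\label{thm-valley}
Fix $\alpha\ge0$ and $\epsilon\in(0,1)$. Uniformly over all lines $L$ through the origin and all $A$ and $N\ge2$ with $\epsilon A\le N\le A/\epsilon$, the Metropolis chain for \eqref{valley} satisfies
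$$\lambda\asymp\begin{cases}N^{-2}&\text{if }\alpha<1,\\ (N^2\log N)^{-1}&\text{if }\alpha=1,\\ N^{-1-\alpha}&\text{if }\alpha>1.\end{cases}$$
\end{thm}

Set
$$D=\sum_{k=1}^{2N}k^{-\alpha},\qquad\tau=N^{1+\alpha}D.$$
In the three cases, $D$ is of order $N^{1-\alpha}$, $\log N$ and $1$, so the theorem says that $\lambda\asymp1/\tau$.

By the symmetries of the square, we may assume that $L=\{x:\ell(x)=0\}$, where $\ell(x)=x_1+\theta x_2$ and $0\le\theta\le1$. Then $d_2(x,L)=|\ell(x)|/\sqrt{1+\theta^2}$ and $A/N\asymp1$, so
$$F(x)\asymp(1+|\ell(x)|)^\alpha.$$
We have $|\ell|<2N$ on $B$, and $\ell$ increases by exactly $1$ at each step along a row. Hence, for each $k\in\{1,\dots,2N\}$, a row has at most two points with $k-1\le|\ell|<k$, and at these points $1/F\le Ck^{-\alpha}$. The sum of $1/F$ over any row is therefore at most $CD$, and we obtain
\begin{equation}\label{basic}
\max_BF\le CN^\alpha,\qquad\sum_{x\in B}\frac1{F(x)}\le CND.
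\end{equation}

\begin{proof}[Proof of the upper-bound]
Take the test function
$$u(x)=\phi(\ell(x)),\qquad\phi(t)=\int_0^t\frac{ds}{(1+|s|)^\alpha}.$$
Across an edge $e=\{x,y\}$, the function $\ell$ changes by at most $1$. Thus $1+|\ell(x)|\le2(1+|s|)$ for all $s$ between $\ell(x)$ and $\ell(y)$, and $|du(e)|\le C/F(x)\le C/F(e)$. By \eqref{edges} and \eqref{basic},
$$\mathcal E(u,u)\le CZ\sum_{e\in E}\frac1{F(e)}\le CZND.$$
Under $x\mapsto-x$, $u$ is odd and $F$ is even, so $\pi(u)=0$. At least $N^2/2$ points of $B$ satisfy $x_1\ge N/2$ and $x_2>0$. At these points $\ell\ge N/2$, so $F\ge cN^\alpha$ and, by the concavity of $\phi$ on $[0,\infty)$,
$$u\ge\phi(N/2)\ge\tfrac14\phi(2N)\ge cD.$$
Hence $\Var_\pi(u)=\pi(u^2)\ge cZN^{2+\alpha}D^2$, and $\lambda\le\mathcal E(u,u)/\Var_\pi(u)\le C/\tau$.
\end{proof}

\begin{proof}[Proof of the lower-bound]
Proposition \ref{prop-gap} and \eqref{basic} give $1/\lambda\le CN^\alpha\cdot ND=C\tau$.
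\end{proof}

\begin{rem}
When $L$ is nearly vertical, a column can stay at the bottom of the valley for a long time, and the sum of $1/F$ along it can be much larger than $D$. This is what complicates the path argument of \cite{SU}. Proposition \ref{prop-gap} involves only the sum of $1/F$ over the whole square, so such columns never need to be examined.
\end{rem}

\section{Concluding remarks}

The proof of Theorem \ref{thm-valley} is complete. We end with two further uses of the same estimates. Below, $R\le CD$ is the largest sum of $1/F$ over a row, and $G=\sum_{e\in E}|du(e)|^2F(e)$.

\subsection{The mixing time}
Let $H_t=\exp(-t(\mathrm{Id}-M))$. As in \cite{SU}, let $T_{\rm TV}$ and $T_\infty$ be the first times at which
$$\max_x\sum_y|H_t(x,y)-\pi(y)|\qquad\text{and}\qquad\max_{x,y}\Big|\frac{H_t(x,y)}{\pi(y)}-1\Big|,$$
respectively, are at most $\exp(-1)$. The next result is stated in \cite[Section 5.4]{SU}, with an outline based on gluing Nash inequalities from the two sides of the valley. It can be obtained instead by using one of the bounds in \eqref{two} twice.

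\begin{prop}
In the setting of Theorem \ref{thm-valley}, $T_{\rm TV}\asymp T_\infty\asymp\tau$.
\end{prop}

\begin{proof}
The inequalities $1/\lambda\le T_{\rm TV}\le T_\infty$ hold for every irreducible reversible finite chain (see \cite{StF}), so it suffices to prove $T_\infty\le C\tau$. Keep the notation of the proof of Lemma \ref{lem-sob}. The Cauchy--Schwarz inequality gives $V^2\le4mRG$ and, applied in each row, $\sum_jr_j^2\le2RG$. Since $c_p\le V/m$, it follows that $\sum_j(r_j+c_p)^2\le12RG$. By \eqref{two},
$$\sum_{x\in B}|u(x)-\xi|^3\le\sum_i(c_i+r_q)\sum_j(r_j+c_p)^2\le24\,m^{1/2}(RG)^{3/2}.$$
Multiply by $Z\max F$, and use $G=4\mathcal E(u,u)/Z$, $\max F\le CN^\alpha$ and $Z^{-1}\le CN^{2+\alpha}$. With norms taken in $L^s(\pi)$, this yields
\begin{equation}\label{L3}
\|u-\pi(u)\|_3^2\le4\|u-\xi\|_3^2\le C\tau\,\mathcal E(u,u).
\end{equation}

The rest is Nash's argument \cite{Nash,DSC}. Put $h^x_t=H_t(x,\cdot)/\pi-1$ and $v(t)=\|h_t^x\|_2^2>0$. Then $\pi(h^x_t)=0$, $\|h^x_t\|_1\le2$ and $v'(t)=-2\mathcal E(h^x_t,h^x_t)$. From $\|h\|_2^2\le\|h\|_1^{1/2}\|h\|_3^{3/2}$ and \eqref{L3} we get $v^{4/3}\le-C\tau v'$. That is, $(v^{-1/3})'\ge c/\tau$, and so $v(t)\le(C\tau/t)^3$. By reversibility,
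$$\Big|\frac{H_{2t}(x,y)}{\pi(y)}-1\Big|=|\langle h^x_t,h^y_t\rangle_\pi|\le(C\tau/t)^3,$$
which gives $T_\infty\le C\tau$.
\end{proof}

\subsection{Higher dimensions}
Let $n\ge2$, take $B=I^n$, and replace $1/4$ by $1/(2n)$ in the definition of $M$. Constants may now depend on $n$ as well. Rows are the sets $I\times\{y\}$ with $y\in I^{n-1}$.

\begin{prop}
Theorem \ref{thm-valley} holds on $I^n$ for every hyperplane $L$ through the origin.
\end{prop}

\begin{proof}
By symmetry, $L$ is the zero set of $\ell(x)=x_1+\sum_{i\ge2}\theta_ix_i$ with $0\le\theta_i\le1$. As before, $\max F\le CN^\alpha$ and $R\le CD$. The same test function has $\mathcal E(u,u)\le CZN^{n-1}D$ and $\Var_\pi(u)\ge cZN^{n+\alpha}D^2$, whence $\lambda\le C/\tau$.

For the lower-bound, let $u$ be any function, $\bar u(y)$ its unweighted average on the row $I\times\{y\}$, and $\xi$ the average of $\bar u$. Let $r_y$ be the sum of $|du|$ along that row. For neighbors $y\sim y'$ in $I^{n-1}$, let $s_{yy'}$ be the sum of $|du|$ over the $m$ edges joining the two rows. Then
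$$|u(t,y)-\bar u(y)|\le r_y,\qquad m|\bar u(y)-\bar u(y')|\le s_{yy'}.$$
The smallest non-zero eigenvalue of the graph Laplacian of $I^{n-1}$ is $4\sin^2(\pi/2m)\ge m^{-2}$, so $\sum_y|\bar u(y)-\xi|^2\le\sum_{y\sim y'}s_{yy'}^2$, where pairs are unordered. Therefore
$$\sum_B|u-\xi|^2=\sum_{t,y}|u(t,y)-\bar u(y)|^2+m\sum_y|\bar u(y)-\xi|^2\le m\Big(\sum_yr_y^2+\sum_{y\sim y'}s_{yy'}^2\Big).$$
The sets of edges defining the $r_y$ and the $s_{yy'}$ partition $E$, and the sum of $1/F(e)$ over each set is at most $2R$. By the Cauchy--Schwarz inequality, the right-hand side is at most $2mRG$. Since $\mathcal E(u,u)=ZG/(2n)$, we conclude that $1/\lambda\le4nmR\max F\le C\tau$.
\end{proof}

\end{document}
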